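# Regularization by denoising: universality of the prior and dimension-free cost of the RED conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian formulation of regularization by denoising (RED) builds a prior from a denoiser that is homogeneous, symmetric and passive. This paper asks how much accuracy these conditions cost. For every log-concave image distribution, the total cost is shown to be bounded independently of the number of pixels. At noise variance $\epsilon$, one RED denoiser comes within $28\epsilon$ of the minimum mean square error, summed over the whole image. Its RED prior lies within $\frac12\log(1+\mathrm{SNR})+10$ nats of the smoothed image distribution. The first bound is optimal up to a constant factor and the second up to an additive constant. The second bound passes to the posterior under any forward model. For arbitrary bounded images, RED priors match the best smooth log-concave prior up to a dimension-free factor, whose order is determined exactly.

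## I. Introduction

Consider the recovery of an image $x\in\mathbb R^n$ from data $y$ with likelihood $p(y|x)\propto\exp[-f(x,y)]$. A denoiser can supply the prior for this problem in two ways. The first starts from the distribution $p$ of clean images and uses the smoothed prior
$$p_\epsilon=p*\mathcal N(0,\epsilon I_n),\tag{1}$$
whose score is given by the minimum mean square error (MMSE) denoiser. This prior underlies the plug-and-play unadjusted Langevin algorithm (PnP-ULA) [2] and asymptotically exact data augmentation (AXDA) [3]. The second way, due to Faye, Fall and Dobigeon [1], exponentiates the regularization-by-denoising (RED) potential [4] of a denoiser $\mathsf D$:
$$p_{\rm red}(x)\propto\exp[-\beta g_{\rm red}(x)],\qquad g_{\rm red}(x)=\tfrac12x^\top\big(x-\mathsf D(x)\big).\tag{2}$$
One call to the denoiser then returns both the potential and its gradient. In exchange, $\mathsf D$ must be locally homogeneous and strongly passive, with a symmetric Jacobian. These RED conditions are usually regarded as restrictive [5].

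It is argued in [1, Sec. III-D] that (1) and (2) coincide when $\mathsf D$ is the MMSE denoiser. That identity holds only for centered Gaussian priors, and its error can be proportional to $n$. This raises a question which does not appear to have been studied. *How far is an image prior from the nearest RED prior, and how much denoising accuracy must be given up to meet the RED conditions?*

This paper shows that, for every log-concave prior, the cost is that of a bounded number of pixels. Section II sets up the comparison. Section III constructs the denoiser, states upper and lower bounds, and derives consequences for posterior inference. Section IV treats priors that are not log-concave. The proofs are given in the appendices.

**Notations and conventions.** The norm $\|\cdot\|$ is Euclidean, $t_+=\max(t,0)$, and $g^*$ is the convex conjugate of $g$. A function is $k$-homogeneous if $g(tx)=t^kg(x)$ for all $t>0$. The Kullback–Leibler divergence is $\mathrm{KL}$ and the quadratic Wasserstein distance is $W_2$. The class $\mathcal L_\beta$ consists of the probability densities $e^{-V}$ with $V$ convex and $\nabla V$ $\beta$-Lipschitz. The letter $C$ denotes absolute constants.

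## II. RED priors and smoothed priors

This section defines the two families of priors and shows that they almost never coincide.

### A. The RED conditions

A continuous map $\mathsf D:\mathbb R^n\to\mathbb R^n$ is called a *RED denoiser* if it has the following properties.

- **(C1)** *Homogeneity:* $\mathsf D(tx)=t\mathsf D(x)$ for $t>0$.
- **(C2)** *Differentiability:* $\mathsf D$ is continuously differentiable on $\mathbb R^n\setminus\{0\}$.
- **(C3)** *Jacobian symmetry:* $\nabla\mathsf D(x)$ is symmetric for $x\neq0$.
- **(C4)** *Strong passivity:* the spectral radius of $\nabla\mathsf D(x)$ is at most $1$ for $x\ne0$.

The origin is excluded from (C2) because a homogeneous map that is differentiable there is linear. Under these conditions, $g_{\rm red}$ is convex and 2-homogeneous, and its gradient $x-\mathsf D(x)$ is 2-Lipschitz. The class $\mathcal R_\beta$ of proper RED priors (2) therefore satisfies $\mathcal R_\beta\subset\mathcal L_{2\beta}$.

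### B. The MMSE denoiser

Let $Z\sim p$ have a finite second moment, and let $X=Z+\sqrt\epsilon\,\xi$ with $\xi\sim\mathcal N(0,I_n)$ independent of $Z$. The signal-to-noise ratio per pixel is $\mathrm{SNR}=\mathbb E\|Z\|^2/(n\epsilon)$. Tweedie's formulas for $\mathsf D^*_\epsilon(x)=\mathbb E[Z\mid X=x]$ read
$$\mathsf D_\epsilon^*(x)=x+\epsilon\nabla\log p_\epsilon(x),\qquad \nabla\mathsf D^*_\epsilon(x)=\epsilon^{-1}\mathrm{Cov}(Z\mid X=x)\succeq0.\tag{3}$$
The excess risk of a denoiser is
$$\mathcal E(\mathsf D)=\mathbb E\|\mathsf D(X)-Z\|^2-\mathbb E\|\mathsf D^*_\epsilon(X)-Z\|^2=\mathbb E\|\mathsf D(X)-\mathsf D_\epsilon^*(X)\|^2.\tag{4}$$
It is summed over all pixels, and should be compared with the total noise energy $n\epsilon$.

### C. When do the two priors coincide?

Write $p_\epsilon=e^{-V}$, and suppose that inserting $\mathsf D^*_\epsilon$ and $\beta=1/\epsilon$ in (2) returns $p_\epsilon$. By (3), $V(x)-V(0)=\frac12\langle x,\nabla V(x)\rangle$, so $V-V(0)$ is 2-homogeneous. The same is true if $p_\epsilon$ equals any RED prior. Since $V$ is smooth at the origin, $V-V(0)$ is then a quadratic form, and $p$ is a centered Gaussian. This rigidity is also noted in [7, Remark 3].

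The discrepancy can be large. Suppose that the pixels of $Z$ are i.i.d. and not Gaussian. The function (2) built from $\mathsf D^*_\epsilon$ factorizes, so it is either not integrable or at divergence $cn$ from $p_\epsilon$, with $c>0$. The excess risk of the best linear denoiser also grows linearly in $n$. A different denoiser is needed.

## III. Cost of the RED conditions

### A. Proposed denoiser

Take $\epsilon=1$ and $p_1=e^{-V}$. Let $\Theta=X/\|X\|$, let $\mathbb E_\theta$ denote expectation given $\Theta=\theta$, and set $T=\|X\|/\mathbb E_\Theta\|X\|$. The construction first averages the gradient along each ray, which gives $q_\theta=\mathbb E_\theta[T\,\nabla V(X)]$. It then defines
$$\varphi(z)=\sup_\theta\frac{\langle z,q_\theta\rangle_+^2}{4c_\theta},\qquad \mathsf D(x)=2\,\underset{z}{\arg\min}\big\{\varphi(z)+\|x-z\|^2\big\}-x,\tag{5}$$
with positive weights $c_\theta$ given in Appendix A. As the reflected proximal map of a convex 2-homogeneous function, $\mathsf D$ is a homogeneous nonexpansive gradient field. An arbitrarily small smoothing makes it a RED denoiser.

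The weights are chosen so that the error is controlled by the variances of two scalars, $V(X)$ and $\|\nabla V(X)\|^2$, divided by $n$. For a log-concave density, both variances are $O(n)$, and the dimension cancels.

### B. Related approximation results

Homogeneous networks are known to denoise well in practice [6]. Milanfar and Delbracio [7, Remark 3] explain this heuristically: noisy images lie near a sphere, and any denoiser can be extended radially from that sphere. They point out that this extension generally breaks Jacobian symmetry. The results below are quantitative and keep both symmetry and passivity.

Leong *et al.* [8] identify the Gibbs density with homogeneous energy that is closest in KL divergence to a given distribution, and study when it is log-concave. Newman and Leong [9] enlarge this family by direction-dependent dilations. To our knowledge, these works give no dimension-free bound on the remaining divergence or on the denoising error, and they do not impose (C4).

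The proofs use Ball's convex body associated with a log-concave function [10], [11] and the concentration of information in the form of Fradelizi, Madiman and Wang [12]. Bounding a proximal error by a Fenchel–Young gap is an idea of Carlier [13].

### C. Theoretical analysis

**Assumption 1 (Log-concavity).** *The smoothed prior $p_\epsilon$ is log-concave.*

By (3), this says exactly that the MMSE denoiser is strongly passive, and it implies $p_\epsilon\in\mathcal L_{1/\epsilon}$. By Prékopa's theorem [14], it holds for every $\epsilon$ when $p$ is log-concave. It thus covers proper total variation and $\ell_1$ priors, with or without box constraints. No symmetry, centering or strong convexity is required.

**Proposition 1.** *Let $n\ge7$ and let Assumption 1 hold. There is a RED denoiser $\mathsf D$, which is a strict contraction and is $C^\infty$ away from the origin, such that, with $\beta=1/\epsilon$,*
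$$\mathcal E(\mathsf D)\le28\,\epsilon\qquad\text{and}\qquad\mathrm{KL}(p_\epsilon\,\|\,p_{\rm red})\le\kappa:=\tfrac12\log(1+\mathrm{SNR})+10.\tag{6}$$

*Proof.* See Appendix A. ∎

The first bound is the noise energy of 28 pixels. The leading term of the second is the Shannon capacity of one pixel. For a $256\times256$ image at 30 dB, $\kappa$ is below $13.5$ nats, or about $2\times10^{-4}$ nat per pixel. The numerical constants have not been optimized, but the form of both bounds cannot be improved.

**Proposition 2.** *Let $n\ge2$ and let $p$ be a point mass. For every RED denoiser, and every $\beta>0$ for which (2) is proper,*
$$\mathcal E(\mathsf D)\ge\frac{\mathrm{SNR}}{\mathrm{SNR}+3}\,\epsilon\qquad\text{and}\qquad\mathrm{KL}(p_\epsilon\,\|\,p_{\rm red})\ge\tfrac12\log(1+\mathrm{SNR})-1.\tag{7}$$

*Proof.* See Appendix B. ∎

For each $n\geq 7$ and each SNR, the worst-case divergence from a smoothed log-concave prior to the RED priors is therefore $\frac12\log(1+\mathrm{SNR})+c$, with $-1\le c\le10$.

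### D. Revisiting the link between RED, PnP-ULA and AXDA

Proposition 1 restores, in approximate form, the equivalence proposed in [1]. Draw $X\sim p_\epsilon$ and $y\sim p(\cdot|X)$. Let $\pi^y_\epsilon$ be the posterior under $p_\epsilon$, which is the one associated with PnP-ULA and AXDA. Let $\pi^y_{\rm red}$ be the posterior under the RED prior of Proposition 1. Denote their means by $m^y_\epsilon$ and $m^y_{\rm red}$, and the covariance of $\pi^y_{\rm red}$ by $\Sigma_y$.

**Proposition 3.** *Under the hypotheses of Proposition 1, the following hold.*

1. *For every likelihood, $\mathbb E\,\mathrm{KL}(\pi^y_\epsilon\,\|\,\pi^y_{\rm red})\le\kappa$.*
2. *If $f(\cdot,y)$ is convex, then $\mathbb E\,\|\Sigma_y^{-1/2}(m^y_\epsilon-m^y_{\rm red})\|\le2\kappa+3$.*
3. *If $f(\cdot,y)$ is $\alpha$-strongly convex, then $\mathbb E\,W_2^2(\pi^y_\epsilon,\pi^y_{\rm red})\le2\kappa/\alpha$.*

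*Proof.* See Appendix C. ∎

The same denoiser serves all forward models. Item 2 applies to deblurring, inpainting and super-resolution, however ill-posed. In its norm, a draw from the RED posterior lies at root mean square distance $\sqrt n$ from its mean.

The result also covers data $y=AZ+\mathcal N(0,\sigma^2I)$ generated from a clean image, provided that $\sigma^2I\succ\epsilon AA^\top$. Such data have the same law as $AX+\mathcal N(0,\sigma^2I-\epsilon AA^\top)$, so it suffices to use this corrected likelihood, as in [15].

## IV. Beyond log-concave priors

### A. Arbitrary bounded images

RED priors are log-concave, so they cannot approximate every distribution. One can still ask what they lose in addition to log-concavity. For a class $\mathcal C$ of densities, put $\Delta(\mathcal C)=\inf_{\nu\in\mathcal C}\mathrm{KL}(p_\epsilon\|\nu)$.

**Assumption 2 (Bounded images).** *Almost surely, $\|Z\|^2\le n\epsilon S$.*

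Any distribution on $[0,1]^n$ satisfies this with $S=1/\epsilon$.

**Proposition 4.** *Let $n\ge7$ and $\beta=1/\epsilon$. Under Assumption 2,*
$$\Delta(\mathcal L_{2\beta})\le\Delta(\mathcal R_\beta)\le C\sqrt{1+S}\,\big(1+\Delta(\mathcal L_\beta)\big).\tag{8}$$
*The order $\sqrt S$ is optimal. For $10\le S\le n^2$, some prior satisfying Assumption 2 has $1+\Delta(\mathcal L_\beta)\le4n/\sqrt S$ and $\Delta(\mathcal R_{\beta'})\ge n/8$ for all $\beta'>0$.*

*Proof.* See Appendix D. ∎

For fixed $S$ and growing $n$, RED priors thus achieve a vanishing error per pixel whenever $\mathcal L_\beta$ does, and only if $\mathcal L_{2\beta}$ does.

### B. Denoisers that are not passive

The measurements in [1, Table III] suggest that DRUNet nearly satisfies (C1) and (C3), while violating (C4). The next result shows that (C1) and (C3) remain inexpensive in this regime if the prior is concentrated.

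**Assumption 3 (Poincaré inequality).** *For every locally Lipschitz $h$, $\mathrm{Var}\,h(X)\le C_P\,\mathbb E\|\nabla h(X)\|^2$.*

**Proposition 5.** *Let $n\ge2$ and let Assumption 3 hold. Let $\mathsf F$ be the gradient of a convex function. Suppose that $\mathsf F$ is $\ell$-Lipschitz with $\ell\ge1$, and that $\mathbb E\|\mathsf F(X)\|^2\le\mathbb E\|Z\|^2$. Then some $\ell$-Lipschitz denoiser $\mathsf D$ satisfies (C1)–(C3) and*
$$\mathbb E\|\mathsf D(X)-\mathsf F(X)\|^2\le32\,\ell^2C_P\,(1+\mathrm{SNR}).\tag{9}$$

*Proof.* See Appendix E. ∎

For $\ell=1$, $\mathsf D$ is a RED denoiser. By (3) and Jensen's inequality, the proposition also applies to any Lipschitz MMSE denoiser. For example, let the image consist of independent patches, each with an arbitrary law in a ball of radius $R$. One may take $\ell=\max(1,R^2/\epsilon)$ by (3), and $C_P=\epsilon e^{4R^2/\epsilon}$ by [16] and tensorization. These constants can be large, but they do not depend on the number of patches.

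## V. Conclusion

This work measured the cost of the RED conditions. A smoothed prior is exactly a RED prior only in the centered Gaussian case. Nevertheless, every log-concave one was shown to be close to a RED prior, with errors independent of the image size and of optimal order. For general bounded images, RED priors were shown to be as accurate as smooth log-concave priors, up to a dimension-free factor.

These are approximation results. They do not address the training of the denoiser, and they give no useful bound on its contraction factor. The construction also allows negative Jacobian eigenvalues, as (C4) does. Whether (6) can be achieved with a positive semi-definite Jacobian is left open.

## Appendix A: Proof of Proposition 1

All appendices take $\epsilon=1$. The general case follows by dividing $Z$ and $X$ by $\sqrt\epsilon$, which leaves homogeneous denoisers unchanged.

Let $\mathcal G$ be the class of convex 2-homogeneous functions with 2-Lipschitz gradient. Each $g\in\mathcal G$ satisfies $0\le g\le\|\cdot\|^2$. When $e^{-g}$ is integrable, $\nu_g$ denotes the density proportional to it. The first lemma is deterministic.

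**Lemma 1.** *Let $s:\mathbb R^n\to\mathbb R^n$, $u:\mathbb R^n\to\mathbb R$ and $\lambda>0$. Let $(q_j,v_j)_j$ be a nonempty family in $\mathbb R^n\times\mathbb R$ such that*
$$\langle x-\tfrac12s(x),q_j\rangle\le\lambda+u(x)+v_j\qquad\text{for all }x,j.\tag{10}$$
*Put $\psi(t)=\lambda/2+t+t^2/\lambda$. There is $g\in\mathcal G$ such that, for all $x$ and $j$,*
$$g(x)+\tfrac14\|\nabla g(x)-s(x)\|^2\le\psi(u(x))+\tfrac14\|s(x)\|^2,\tag{11}$$
$$g^*(q_j)\le\psi(v_j)+\tfrac14\|q_j\|^2.\tag{12}$$

*Proof.* We have $2\lambda\psi(t)=(\lambda+t)^2+t^2>0$. The Cauchy–Schwarz inequality for the vectors $(\lambda+u,u)$ and $(\lambda+v,-v)$ gives
$$\lambda+u+v\le2\sqrt{\psi(u)\psi(v)}\qquad(u,v\in\mathbb R).$$
Let $\varphi(z)=\sup_j\langle z,q_j\rangle_+^2/(4\psi(v_j))$. This function is proper, closed, convex and 2-homogeneous. By (10) and the last display, $\varphi(x-\frac12s(x))\le\psi(u(x))$. Moreover,
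$$\langle z,q_j\rangle\le2\sqrt{\varphi(z)\psi(v_j)}\le\varphi(z)+\psi(v_j),$$
so $\varphi^*(q_j)\le\psi(v_j)$.

Define the Moreau envelope $g(x)=\min_z\{\varphi(z)+\|x-z\|^2\}$, with minimizer $\hat z$. Then $g\in\mathcal G$, $\nabla g(x)=2(x-\hat z)$ and $g^*=\varphi^*+\frac14\|\cdot\|^2$. This gives (12). By strong convexity, $\varphi(z)+\|x-z\|^2\ge g(x)+\|z-\hat z\|^2$ for all $z$. The choice $z=x-\frac12s(x)$ gives (11). ∎

Hypothesis (10) will come from the following inequality. If $V$ is convex and $s=\nabla V$ is 1-Lipschitz, then
$$V(x)\ge V(x')+\langle s(x'),x-x'\rangle+\tfrac12\|s(x)-s(x')\|^2.$$
Weakening the factor $\frac12$ to $\frac14$ and expanding the square yields
$$\langle x-\tfrac12s(x),s(x')\rangle\le U_1(x)+U_2(x'),\tag{13}$$
where $U_1=V-\frac14\|s\|^2$ and $U_2=\langle x,s\rangle-V-\frac14\|s\|^2$.

Now fix $\nu=e^{-V}\in\mathcal L_1$, and let $X\sim\nu$ and $s=\nabla V$. Inside expectations, functions are evaluated at $X$. Set
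$$H=\mathbb EV,\quad J=\mathbb E\|s\|^2,\quad M=\mathbb E\|X\|^2,\quad a=V-H,\quad b=\tfrac14(\|s\|^2-J).$$
The density $\nu$ decays exponentially and $s$ is Lipschitz, which justifies the integrations by parts below. In particular, $J=\mathbb E\,\mathrm{div}\,s\le n$. Also $n=\mathbb E\langle X,s\rangle\le\sqrt{MJ}$, so $M\ge n$.

**Lemma 2.** *For $F\in\{a,2b\}$ and $|t|<1/2$,*
$$\log\mathbb Ee^{tF}\le\frac{nt^2}{2(1-|t|)}.\tag{14}$$
*Consequently $\mathbb Ea^2\le n$ and $\mathbb Eb^2\le n/4$. Moreover, $a\ge-n$.*

*Proof.* For any log-concave density, [12, Theorem 4.1 and Corollary 4.5] give $\log\mathbb Ee^{ta}\le-n(t+\log(1-t))$ for $t<1$, and $a\ge-n$. This proves the claims about $a$.

For $b$, we adapt the use of Prékopa's theorem in [12]. For $|\tau|<1$, let
$$Q(x,\tau)=\sup_q\big\{\langle x,q\rangle-V^*(q)-\tfrac\tau2\|q\|^2\big\}.$$
This function is jointly convex, so $\Lambda(\tau)=\log\int e^{-Q(x,\tau)}dx$ is concave [14].

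The choice $q=s(x)$ gives $Q\ge V-\frac\tau2\|s\|^2$. Smoothness of $V$ gives $\langle x,q\rangle-V^*(q)\le V(x)-\frac12\|q-s(x)\|^2$, hence $Q\le V-\frac{\tau}{2(1+\tau)}\|s\|^2$. Therefore
$$\log\mathbb E\exp\Big[\frac{\tau\|s\|^2}{2(1+\tau)}\Big]\le\Lambda(\tau)\le\log\mathbb E\exp\Big[\frac{\tau\|s\|^2}2\Big].$$
Both bounds are finite because $\frac12\|s\|^2\le V-\min V$. They show that $\Lambda(0)=0$ and $\Lambda'(0)=J/2$, so $\Lambda(\tau)\le\tau J/2$ by concavity. Taking $\tau=t/(1-t)$ gives $\log\mathbb Ee^{2tb}\le Jt^2/(2(1-t))$, which implies (14). The variance bounds follow by letting $t\to0$. ∎

The next lemma is the core of the proof. Its pointwise bound (17) is used in Appendix D.

**Lemma 3.** *Let $n\ge7$ and $u=a-b$. There is $g\in\mathcal G$, with $e^{-g}$ integrable, such that*
$$\mathbb E\|\nabla g-s\|^2<28,\tag{15}$$
$$\mathrm{KL}(\nu\|\nu_g)\le\tfrac12\log(M/n)+9.6,\tag{16}$$
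$$\log\frac{\nu(x)}{\nu_g(x)}\le\tfrac12\log(M/n)+9.6+\min\Big\{\frac{2u(x)^2}{n},\,\|x\|^2+n\Big\}\quad\text{for all }x.\tag{17}$$

*Proof. Step 1: averaging along rays.* Let $\Theta=X/\|X\|$ and $\bar x_\theta=\mathbb E_\theta X$, and write $X=T\bar x_\Theta$. Given $\Theta=\theta$, the variable $T$ has density
$$\omega_\theta(t)=\frac{t^{n-1}e^{-V(t\bar x_\theta)}}{w(\bar x_\theta)},\qquad w(x)=\int_0^\infty t^{n-1}e^{-V(tx)}dt.$$
A positive variable whose density is $t^{n-1}$ times a log-concave function has variance at most $1/n$ times its squared mean [17]. This fact and integration by parts in $t$ give
$$\mathbb E_\theta T=1,\quad\mathbb E_\theta(T-1)^2\le\tfrac1n,\quad\mathbb E_\theta\langle X,s\rangle=n,\quad\mathbb E_\theta[T\langle X,s\rangle]=n+1.\tag{18}$$

Define
$$q_\theta=\mathbb E_\theta[Ts],\qquad v_\theta=-\mathbb E_\theta[T(a+b)],\qquad\lambda=n+1-\tfrac J2\ge\tfrac{n+2}2.$$
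Then $U_1=H-J/4+u$ and $\mathbb E_\theta[TU_2]=n+1-H-J/4+v_\theta$. Averaging (13) over $x'$ under the probability $\mathbb E_\theta[T\,\cdot\,]$ therefore gives (10) for the family $(q_\theta,v_\theta)$. Let $g$ be the function given by Lemma 1. It corresponds to (5) with $c_\theta=\psi(v_\theta)$.

*Step 2: proof of (15).* Since $\lambda/2+J/4=(n+1)/2$, inequality (11) reads
$$g+\tfrac14\|\nabla g-s\|^2\le\frac{n+1}2+a+\frac{u^2}\lambda.\tag{19}$$
By Jensen's inequality, $\frac14\|q_\theta\|^2\le J/4+\mathbb E_\theta[Tb]$. Hence (12) gives
$$g^*(q_\theta)\le\frac{n+1}2-\mathbb E_\theta[Ta]+\frac{v_\theta^2}\lambda.$$
By (18) and Lemma 2, $|\mathbb E[Ta]|=|\mathbb E[(T-1)a]|\le1$. Thus
$$G:=\mathbb Eg^*(q_\Theta)\le\frac{n+3}2+\frac{\mathbb Ev_\Theta^2}\lambda.\tag{20}$$
Next, $v_\theta^2\le(1+\frac1n)\mathbb E_\theta(a+b)^2$, so
$$\mathbb Eu^2+\mathbb Ev_\Theta^2\le2\big(1+\tfrac1n\big)(\mathbb Ea^2+\mathbb Eb^2)\le\tfrac52(n+1)<5\lambda.$$
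Adding (20) to the expectation of (19), we obtain
$$(\mathbb Eg+G-n)+\tfrac14\mathbb E\|\nabla g-s\|^2<7.\tag{21}$$
The Fenchel–Young inequality and (18) give
$$\mathbb Eg+G\ge\mathbb E\langle X,q_\Theta\rangle=\mathbb E\langle\bar x_\Theta,q_\Theta\rangle=n.$$
The first term in (21) is therefore nonnegative, and (15) follows.

*Step 3: the normalizing constant.* Let $B=\{g\le\frac12\}$. By homogeneity,
$$\int e^{-g}=2^{n/2}\,\Gamma(\tfrac n2+1)\,\mathrm{vol}(B).$$
For $x\in B$ and $t>0$, we have $t\langle x,q\rangle\le t^2/2+g^*(q)$. Hence the support function of $B$ satisfies $h_B\le\sqrt{2g^*}$.

By Ball's theorem [10], [11], the 1-homogeneous function $N=w^{-1/n}$ is convex. It is $C^1$ away from the origin, and differentiation under the integral sign gives
$$\nabla N(\theta)=\nabla N(\bar x_\theta)=N(\bar x_\theta)\,q_\theta/n.$$
The law of $\Theta$ is $w(\theta)d\theta$, and the body $K=\{N\le1\}$ has radial function $w^{1/n}$. In particular, $\mathrm{vol}(K)=1/n$.

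On $\partial K$, the outer unit normal $\mathbf n$ equals $\langle x,\mathbf n\rangle\nabla N$, and $\langle x,\mathbf n\rangle\,dA=w(\theta)d\theta$. Minkowski's first inequality [18],
$$\int_{\partial K}h_B(\mathbf n)\,dA\ge n\,\mathrm{vol}(K)^{1-1/n}\,\mathrm{vol}(B)^{1/n},$$
thus reads $(n\,\mathrm{vol}B)^{1/n}\le\mathbb Eh_B(\nabla N(\Theta))$. It can be applied first to the intersections of $B$ with balls, so $B$ need not be assumed bounded. By Cauchy–Schwarz,
$$(n\,\mathrm{vol}B)^{1/n}\le\frac1n\sqrt{2G\;\mathbb EN(\bar x_\Theta)^2}.$$
We now use Stirling's bound $2^{n/2}\Gamma(\frac n2+1)\le\sqrt{\pi n}\,(n/e)^{n/2}e^{1/(6n)}$ and the inequality $\frac n2\log(2G/n)\le G-\frac n2$. They give
$$\log\int e^{-g}\le G-n+\frac12\log\frac\pi n+\frac1{6n}+\frac n2\log\mathbb EN(\bar x_\Theta)^2.\tag{22}$$

To bound the last term, note that $N(\bar x_\theta)^n=e^{V(\bar x_\theta)}\omega_\theta(1)$. The function $t\omega_\theta(t)$ vanishes at $0$ and at $\infty$, and its derivative is $(n-\langle t\bar x_\theta,s(t\bar x_\theta)\rangle)\,\omega_\theta(t)$. Hence $\omega_\theta(1)\le\frac12\mathbb E_\theta|n-\langle X,s\rangle|$. Integration by parts gives
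$$\mathbb E(\langle X,s\rangle-n)^2=\mathbb E\big[\langle X,s\rangle+X^\top\nabla^2V\,X\big]\le n+M\le2M,$$
so $\mathbb E\,\omega_\Theta(1)\le\sqrt{M/2}$.

Put $t=2/(n-2)<1/2$. Convexity gives $e^{tV(\bar x_\theta)}\le\mathbb E_\theta e^{tV}$. Hölder's inequality with exponents $n/(n-2)$ and $n/2$, followed by (14), yields
$$\frac n2\log\mathbb EN(\bar x_\Theta)^2\le\frac1t\log\mathbb Ee^{tV}+\log\mathbb E\,\omega_\Theta(1)\le H+\frac n{n-4}+\frac12\log\frac M2.$$
For $n\ge7$, we have $\frac n{n-4}+\frac1{6n}+\frac12\log\frac\pi2<2.6$. Therefore (22) becomes
$$\log\int e^{-g}\le G-n+H+\tfrac12\log(M/n)+2.6.\tag{23}$$

*Step 4: proof of (16) and (17).* Since $\mathrm{KL}(\nu\|\nu_g)=\mathbb Eg-H+\log\int e^{-g}$, inequality (16) follows from (21) and (23). By (20), $\frac{n+1}2+G-n<7$. Hence (23) also gives
$$\log(\nu/\nu_g)\le\big(g-a-\tfrac{n+1}2\big)+\tfrac12\log(M/n)+9.6.$$
By (19), the term in parentheses is at most $2u^2/n$. It is also at most $\|x\|^2+n$, because $g\le\|x\|^2$ and $a\ge-n$. ∎

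It remains to ensure differentiability.

**Lemma 4.** *Let $n\ge2$, $g\in\mathcal G$ and $0<\delta<1$. There is a $(1-\delta)$-Lipschitz RED denoiser, $C^\infty$ away from the origin, whose RED potential $g_\delta$ satisfies $\|\nabla g_\delta(x)-\nabla g(x)\|\le5\delta\|x\|$. If $e^{-g}$ is integrable and $\mu$ has finite entropy and second moment, then $\mathrm{KL}(\mu\|\nu_{g_\delta})\to\mathrm{KL}(\mu\|\nu_g)$ as $\delta\to0$.*

*Proof.* Let $\chi$ be a smooth probability density on $SO(n)$ supported in $\{\|O-I_n\|_{\rm op}\le\delta\}$. Set
$$g_\delta(x)=(1-\delta)\int g(Ox)\chi(O)\,dO+\tfrac\delta2\|x\|^2.$$
A convolution with $\chi$ is smooth on $SO(n)$, and $SO(n)$ acts transitively on the sphere. The 2-homogeneous function $g_\delta$ is therefore smooth away from the origin, with Hessian between $\delta I_n$ and $(2-\delta)I_n$. Thus $x-\nabla g_\delta(x)$ is a $(1-\delta)$-Lipschitz RED denoiser. By Euler's identity, its RED potential is $g_\delta$.

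The gradient bound follows from $\|O^\top\nabla g(Ox)-\nabla g(x)\|\le4\delta\|x\|$ and $\|x-\nabla g(x)\|\le\|x\|$. It implies $|g_\delta-g|\le\frac52\delta\|x\|^2$. If $e^{-g}$ is integrable, the convex set $\{g\le\frac12\}$ is bounded, so $g\ge c\|x\|^2$ for some $c>0$. Dominated convergence proves the last claim. ∎

*Proof of Proposition 1.* Apply Lemma 3 to $\nu=p_1$. Here $M/n=1+\mathrm{SNR}$ and $\mathsf D_1^*(x)=x-s(x)$. The bounds (15) and (16) are strictly below those in (6), so Lemma 4 with a small $\delta$ completes the proof. ∎

## Appendix B: Proof of Proposition 2

Let $p=\delta_m$. Then $X=m+\xi$, $s(X)=\xi$, $\mathsf D^*_1=m$ and $\|m\|^2=n\,\mathrm{SNR}$. We may assume $m\neq0$.

Put $Y=n+1-\langle X,\xi\rangle$, so that $\mathbb EY=1$ and $\mathbb EY^2=1+2n+\|m\|^2$. Homogeneity gives $\mathsf D(X)=T\,\mathsf D(\bar x_\Theta)$, and (18) gives $\mathbb E_\theta[YT]=0$. Hence $\mathbb E[Y(m-\mathsf D(X))]=m$. By Cauchy–Schwarz,
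$$\mathcal E(\mathsf D)\ge\frac{\|m\|^2}{1+2n+\|m\|^2}\ge\frac{\mathrm{SNR}}{\mathrm{SNR}+3}.$$

Under a RED prior, and given the direction of $x$, the variable $\beta g_{\rm red}(x)$ has a Gamma law with shape $n/2$. The conditional density of $\log\|x\|$ is then at most
$$2(n/2e)^{n/2}/\Gamma(n/2)\le\sqrt{n/\pi}.$$
Under $p_1$, the Gaussian Poincaré inequality gives $\mathrm{Var}\|X\|\le1$. Moreover, $\mathbb E\log\|X\|\ge\log\|m\|$, because $\log\|\cdot\|$ is subharmonic for $n\ge2$. The conditional entropy of $\log\|X\|$ given $\Theta$ is thus at most $\frac12\log(2\pi e)-\log\|m\|$. The chain rule for the divergence yields
$$\mathrm{KL}(p_1\|p_{\rm red})\ge\log\|m\|-\tfrac12\log(2\pi e)-\tfrac12\log\tfrac n\pi=\tfrac12\log\tfrac{\mathrm{SNR}}{2e}.$$
This implies the second bound in (7) when $\mathrm{SNR}\ge e^2-1$. For smaller values, that bound is negative and holds trivially. ∎

## Appendix C: Proof of Proposition 3

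Let $k_y=\mathrm{KL}(\pi^y_\epsilon\|\pi^y_{\rm red})$. The two joint laws of $(x,y)$ share the same likelihood, so their divergence is $\mathrm{KL}(p_\epsilon\|p_{\rm red})$. Conditioning on $y$ in the chain rule gives $\mathbb Ek_y\le\kappa$, which is item 1.

For item 2, we use the Donsker–Varadhan inequality
$$\mathbb E_\mu F\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^F.\tag{24}$$
For a unit vector $\theta$, let $\zeta=\langle\theta,\Sigma_y^{-1/2}(x-m^y_{\rm red})\rangle$. Under $\pi^y_{\rm red}$, this variable is log-concave with second moment $1$. Hence $\mathbb P(|\zeta|>t)\le e^{1-t}$ [19], and $\mathbb Ee^{\zeta/2}\le2\sqrt e$. By (24), the mean of $\zeta$ under $\pi^y_\epsilon$ is at most $2k_y+3$. Maximizing over $\theta$ and averaging over $y$ proves item 2.

In item 3, $\pi^y_{\rm red}$ is $\alpha$-strongly log-concave. Talagrand's inequality [20] then gives $W_2^2\le2k_y/\alpha$. ∎

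## Appendix D: Proof of Proposition 4

The first inequality in (8) follows from $\mathcal R_1\subset\mathcal L_2$. For the second, let $\mu=p_1$, fix $\nu\in\mathcal L_1$, and put $k=\mathrm{KL}(\mu\|\nu)$. Apply Lemma 3 to $\nu$, so that $M$ and $u$ refer to $\nu$. By (17),
$$\mathrm{KL}(\mu\|\nu_g)\le k+\tfrac12\log(M/n)+9.6+\mathbb E_\mu\min\{2u^2/n,\|X\|^2+n\}.\tag{25}$$

The comparison of moments of norms under log-concave laws [21] gives $\mathbb E_\nu\|X\|^{-1/2}\le CM^{-1/4}$. Take $F=-\frac12\log\|x\|$ in (24), and use $\mathbb E_\mu\|X\|^2\le n(1+S)$. This gives
$$\tfrac12\log(M/n)\le2k+\tfrac12\log(1+S)+C.$$

Let $\Phi(r)=\min\{r^2/n,|r|\}$. By (14) and Cauchy–Schwarz, $\log\mathbb E_\nu e^{tu}\le\frac52nt^2$ for $|t|<\frac14$. Chernoff's bound with $t=\pm\frac15\min\{r/n,1\}$ gives $\nu(|u|>r)\le2e^{-\Phi(r)/10}$ for $r>0$. Hence $\mathbb E_\nu e^{\Phi(u)/20}\le3$, and (24) gives
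$$\mathbb E_\mu\Phi(u)\le20(k+\log3).$$

Under $\mu$, we have $\|X\|^2+n\le n(2S+5)+2(\|\xi\|^2-2n)_+$. The last term has mean at most $2\,\mathrm{Var}(\|\xi\|^2)/(4n)=1$. A minimum of two nonnegative numbers is at most their geometric mean, so
$$\min\{2u^2/n,\,n(2S+5)\}\le\sqrt{4S+10}\;\Phi(u).$$
Inserting these bounds in (25) gives $\mathrm{KL}(\mu\|\nu_g)\le C\sqrt{1+S}\,(1+k)$. Lemma 4 and the infimum over $\nu$ prove (8).

*Optimality.* Let $Z=0$ with probability $1-1/S$, and let $Z$ otherwise be uniform on the sphere of radius $\sqrt{nS}$. Then $\mu$ is rotation invariant and $\mathbb E\|X\|^2=2n$. Conditioning on the mixture component shows that the entropy $H_\mu$ of $\mu$ satisfies
$$0\le H_\mu-\tfrac n2\log(2\pi e)\le\log2+\tfrac n{2S}\log(1+S).$$
Averaging a RED potential over all rotations gives a multiple of $\|x\|^2$. This preserves its mean under $\mu$ and, by Jensen's inequality, does not increase the normalizing constant. No RED prior is therefore closer to $\mu$ than $\mathcal N(0,2I_n)$. For $S\ge10$ and $n\ge7$, we get
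$$\Delta(\mathcal R_{\beta'})\ge\frac n2\Big(\log2-\frac{\log(1+S)}S\Big)-\log2\ge\frac n8.$$

Now let $r_0=2\sqrt n$. Let $V_0(x)=\|x\|^2/2$ for $\|x\|\le r_0$, and $V_0(x)=r_0\|x\|-r_0^2/2$ otherwise. This function is convex and $r_0$-Lipschitz, with 1-Lipschitz gradient.

The radial integrand $r^{n-1}e^{-V_0}$ decreases on $[r_0-1,r_0]$, and its logarithmic derivative is at most $-1$ beyond $r_0$. Its integral over $[r_0,\infty)$ is thus at most its integral over $[r_0-1,r_0]$. Hence $\int e^{-V_0}\le2(2\pi)^{n/2}$. Also,
$$\mathbb EV_0(X)\le\tfrac n2+r_0\,\mathbb E\|Z\|=\tfrac n2+2n/\sqrt S.$$
It follows that $1+\Delta(\mathcal L_1)\le1+\log2+2n/\sqrt S$, which is at most $4n/\sqrt S$ when $S\le n^2$. ∎

## Appendix E: Proof of Proposition 5

Write $\mathsf F=\nabla\phi$ and let $V=\frac12\|x\|^2-\phi/\ell$. This function is convex, and its gradient $s=x-\mathsf F/\ell$ is 1-Lipschitz. Hence (13) holds, with
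$$U_1+U_2=\langle x,s\rangle-\tfrac12\|s\|^2=\tfrac12\big(\|x\|^2-\|\mathsf F\|^2/\ell^2\big).$$
With expectations under $p_1$, put $\lambda=\mathbb E(U_1+U_2)$, $u=U_1-\mathbb EU_1$ and $v=U_2-\mathbb EU_2$. The hypothesis on $\mathsf F$ gives $\lambda\ge n/2$.

Apply Lemma 1 to the family $(s(x'),v(x'))_{x'\in\mathbb R^n}$. Adding (11) and (12) at $x'=x$ gives
$$g(x)+g^*(s)+\tfrac14\|\nabla g-s\|^2\le\langle x,s\rangle+\frac{u^2+v^2}\lambda.$$
By the Fenchel–Young inequality, $\|\nabla g-s\|^2\le8(u^2+v^2)/n$.

Almost everywhere, $\nabla U_1=(I_n-\frac12\nabla^2V)s$ and $\nabla U_2=\nabla^2V\,(x-\frac12s)$. Therefore
$$\|\nabla U_1\|^2+\|\nabla U_2\|^2\le\|x-\mathsf F/\ell\|^2+\|x+\mathsf F/\ell\|^2\le2\|x\|^2+2\|\mathsf F\|^2.$$
The right-hand side has mean strictly less than $4n(1+\mathrm{SNR})$. Assumption 3 then gives $\mathbb E\|\nabla g-s\|^2<32\,C_P(1+\mathrm{SNR})$.

Take $g_\delta$ from Lemma 4 and set $\mathsf D=\ell\,(x-\nabla g_\delta)$. This map is $\ell$-Lipschitz and satisfies (C1)–(C3). Since $\mathsf D-\mathsf F=\ell\,(s-\nabla g_\delta)$, inequality (9) holds for small $\delta$. ∎
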